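\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qs}{\mathcal{Q}_{\mathrm{stoc}}}
\newcommand{\tX}{\widetilde{X}}

\title{Post-Training Quantization from the Cholesky Factor:\\
A Short Proof of the Error Bounds for OPTQ and Qronos}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OPTQ, also called GPTQ, is a standard algorithm for rounding the weights of a trained neural network. Zhang, Zhang, Colbert, and Saab bounded its error in $\ell_2$ under deterministic rounding and in $\ell_\infty$ under stochastic rounding, with constants that are explicit in the calibration data and the regularization parameter. Existing proofs first identify OPTQ with a different procedure, and then obtain the explicit constants from a singular value decomposition. We give a short, self-contained proof of both theorems that needs neither step. Summing the updates expresses the error through the Cholesky factor that the algorithm already computes, and one column of the same factorization gives each constant. The argument removes a factor $\sqrt{2\pi}$ from the $\ell_\infty$ bound, and the bounds for Qronos follow by changing the initial vector.
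\end{abstract}

\section{Introduction}\label{sec:intro}
Large neural networks become cheaper to store and to run when their weights are restricted to a coarse grid. Post-training quantization makes this change one layer at a time, guided by a small calibration dataset. Given a data matrix $X$ and a weight vector $w$, one looks for a grid vector $q$ with $Xq$ close to $Xw$. The OPTQ algorithm \cite{optq} rounds the coordinates of $w$ in order, and after each rounding it adjusts the later coordinates using a column of the Cholesky factor of $(X^\top X+\lambda I)^{-1}$.

The two main theorems of Zhang, Zhang, Colbert, and Saab \cite{zzcs} control the resulting error for every $X$ and every $\lambda>0$. They are a deterministic $\ell_2$ bound \cite[Theorem 3.3]{zzcs} and a stochastic $\ell_\infty$ bound \cite[Theorem 4.6]{zzcs}. We prove both directly from the definition of the algorithm.

\subsection{Contributions}
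Let $V$ be the Cholesky factor with its columns scaled to have unit diagonal, and let $r$ be the vector of scalar rounding errors. The proof rests on
\[
w-q=Vr\qquad\text{and}\qquad V^\top(X^\top X+\lambda I)V=D,
\]
where $D$ is diagonal. The first identity is the sum of the updates, and the second restates the Cholesky factorization.

\paragraph{The $\ell_2$ bound.}
The regularized squared error equals $r^\top Dr$ (Proposition~\ref{prop:identity}). Two linear equations determine each diagonal entry of $D$ (Lemma~\ref{lem:pivots}), and the bound follows (Theorem~\ref{thm:l2}). One word in the printed statement of \cite[Theorem 3.3]{zzcs} has to be corrected, as we explain in Remark~\ref{rem:nonzero}.

\paragraph{The $\ell_\infty$ bound.}
The second identity also bounds the rows of $XV$ and $\sqrt\lambda V$. Each error entry is therefore a fixed linear combination of the $r_t$ with bounded coefficient vector, and a scalar tail bound finishes the proof (Theorem~\ref{thm:linf}). We obtain the success probability of \cite{zzcs} with $1$ in place of its constant $\sqrt{2\pi}$.

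\paragraph{The unregularized case and Qronos.}
The same lines prove the bounds for $\lambda=0$ \cite[Proposition 3.2 and Theorem 4.3]{zzcs}. The bounds for Qronos follow from these (Corollary~\ref{cor:qronos}). No result from the quantization, lattice, or discrepancy literature is assumed.

\subsection{Preliminaries and Notation}
We keep the notation of \cite{zzcs}. The data matrix is $X\in\R^{m\times N}$, the weight matrix is $W\in\R^{N\times N'}$, and $w$ is a column of $W$. The quantized versions of $W$ and $w$ are $Q$ and $q$. For a matrix $A$, we write $A_j$ for column $j$, $A_{\ge j}$ for the columns from $j$ onward, $A^\dagger$ for the pseudoinverse, and $P_{A^\perp}=I-AA^\dagger$. The matrix $X_{\ge N+1}$ has no columns, so $X_{\ge N+1}X_{\ge N+1}^\top=0$ and $P_{X_{\ge N+1}^\perp}=I$.

Throughout, either $\lambda>0$ and $X$ is arbitrary, or $\lambda=0$ and $X$ has rank $N$. Thus $H=X^\top X+\lambda I$ is positive definite. Let $\sigma_j^2$ be the smallest eigenvalue of the $m\times m$ matrix $X_{\ge j+1}X_{\ge j+1}^\top$. Define $C_\infty,C_2>0$ by
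\begin{equation}\label{eq:constants}
C_\infty^2=
\begin{cases}
\displaystyle\max_j\frac{\lambda\|X_j\|_2^2}{\sigma_j^2+\lambda}+\lambda,&\lambda>0,\\[3mm]
\displaystyle\max_j\|P_{X_{\ge j+1}^\perp}X_j\|_2^2,&\lambda=0,
\end{cases}
\qquad
C_2^2=\min\Big\{C_\infty^2,\ \frac{\|X\|_F^2}{N}+\lambda\Big\}.
\end{equation}
For $j\le N-m$, the number $\sigma_j$ is the smallest singular value of $X_{\ge j+1}$. For $j>N-m$ it is zero, and the fraction in \eqref{eq:constants} equals $\|X_j\|_2^2$. Hence for $\lambda>0$ these are the constants $C_\infty(X,\lambda)$ and $C_2(X,\lambda)$ of \cite{zzcs}, with the two ranges of $j$ merged.

\subsection{Quantization Preliminaries}
As in the theorems of \cite{zzcs}, the alphabet is $\mathcal A^\delta=\delta\mathbb Z$. The quantizer $\Q$ returns a nearest point of $\mathcal A^\delta$, so $|z-\Q(z)|\le\delta/2$. The stochastic quantizer $\Qs$ sends $z\in[k\delta,(k+1)\delta)$ to one of the two endpoints, with probabilities chosen so that $\E\Qs(z)=z$. Each call uses fresh randomness.

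\section{Background and Related Work}

\subsection{Existing Proofs of Error Bounds for OPTQ}
The earlier proofs that we know follow one of three routes. Each begins by replacing the Cholesky updates with an equivalent procedure.

\paragraph{Least squares.}
The proof in \cite{zzcs} imports from \cite{qronos} the equivalence of OPTQ with a sequence of least-squares problems. It derives a recursion for the error and shows that the increments are orthogonal. The explicit constants come from appending $\sqrt\lambda I$ to $X$ and estimating projections with a singular value decomposition, in two cases \cite[Lemma B.1]{zzcs}. The $\ell_\infty$ bound also uses an induction in the convex order, based on six results from \cite{als,spfq}. George and Saab \cite{gs} start from the same least-squares formulation and write $q-w$ as a sum of update directions. They prove a tail bound for quadratic forms of the error, which gains a factor $\sqrt\pi$ over \cite[Theorem 4.6]{zzcs}. That bound is stated in terms of the projections.

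\paragraph{Linear feedback.}
Chee, Cai, Kuleshov, and De Sa \cite{quip} analyze a feedback scheme called LDLQ, express its loss through the diagonal of an LDL factorization, and prove separately that OPTQ is equivalent to it. Their treatment of finite grids applies Hoeffding's method to linear combinations of stochastic rounding errors.

\paragraph{Lattices.}
Chen et al.\ \cite{chen} and Birnick \cite{birnick} show that OPTQ is Babai's nearest plane algorithm, and then invoke Babai's $\ell_2$ bound \cite{babai}. Birnick's short proof passes through recursive versions of both algorithms. He writes the update on the whole vector, as we do, and observes that for $\lambda=0$ the Cholesky factor orthonormalizes the columns of $X$.

\medskip
The individual facts that we use are thus known. Forms of Proposition~\ref{prop:identity} appear in \cite{quip,birnick,gs}. Another appears in \cite[Lemma D.2]{zzcs}, where it is deduced from the least-squares formulation and used to build examples. Formula \eqref{eq:pivot} is a standard ridge regression identity, equivalent to the one that opens the proof of \cite[Lemma B.1]{zzcs}. Lemma~\ref{lem:tail} is a case of the Azuma--Hoeffding inequality \cite{azuma,hoeffding}, used as in \cite{quip}. Our contribution is the shorter derivation. It has no equivalence theorem, augmented matrix, singular value decomposition, or convex order, and it uses no projections when $\lambda>0$.

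\subsection{The OPTQ Algorithm}
Write $H^{-1}=LL^\top$, with $L$ lower triangular and $L_{tt}>0$. For each column $w$ of $W$, OPTQ \cite[Algorithm 1]{optq} sets $w^{(0)}=w$ and computes, for $t=1,\dots,N$,
\begin{equation}\label{eq:optq}
q_t=\Q\big(w^{(t-1)}_t\big),\qquad
w^{(t)}_{\ge t+1}=w^{(t-1)}_{\ge t+1}+\big(q_t-w^{(t-1)}_t\big)\frac{L_{\ge t+1,t}}{L_{tt}}.
\end{equation}
Stochastic OPTQ uses $\Qs$ in place of $\Q$. For both versions, define the rounding errors, update directions, and pivots by
\[
r_t=w^{(t-1)}_t-q_t,\qquad V_t=L_t/L_{tt},\qquad d_t=1/L_{tt}^2.
\]
The matrix $V$ is lower triangular with unit diagonal and depends only on $X$ and $\lambda$. With $D=\operatorname{diag}(d_1,\dots,d_N)$, the factorization reads $H^{-1}=VD^{-1}V^\top$, or equivalently
\begin{equation}\label{eq:factor}
HV=V^{-\top}D.
\end{equation}

\section{$\ell_2$-Norm Error Bounds for OPTQ}\label{sec:l2}
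We first express the error through the pivots, and then compute the pivots. Both steps come from \eqref{eq:factor}.

\subsection{The Error Identity and the Bound}

\begin{proposition}[Error Identity]\label{prop:identity}
With either quantizer, $w-q=Vr$. Moreover,
\begin{equation}\label{eq:identity}
\|XVz\|_2^2+\lambda\|Vz\|_2^2=\sum_{j=1}^Nd_jz_j^2\qquad\text{for all }z\in\R^N.
\end{equation}
\end{proposition}

\begin{proof}
Store $q_1,\dots,q_t$ in the first $t$ coordinates of $w^{(t)}$. Then \eqref{eq:optq} says $w^{(t)}=w^{(t-1)}-r_tV_t$, because $V_t$ vanishes before coordinate $t$ and equals $1$ there. Summing over $t$ gives $q=w-Vr$. The left side of \eqref{eq:identity} is $z^\top V^\top HVz$, and $V^\top HV=D$ by \eqref{eq:factor}.
\end{proof}

\begin{lemma}[The Pivots]\label{lem:pivots}
Fix $j$ and let $A=X_{\ge j+1}$. If $\lambda>0$, then
\begin{equation}\label{eq:pivot}
d_j=\lambda X_j^\top(AA^\top+\lambda I)^{-1}X_j+\lambda.
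\end{equation}
If $\lambda=0$, then $XV_j=P_{A^\perp}X_j$ and $d_j=\|P_{A^\perp}X_j\|_2^2$. In both cases,
\begin{equation}\label{eq:pivotbound}
d_j\le\min\big\{C_\infty^2,\ \|X_j\|_2^2+\lambda\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $b$ be the part of $V_j$ below the diagonal, and put $y=XV_j=X_j+Ab$. By \eqref{eq:factor}, the matrix $HV$ is upper triangular with diagonal entries $d_j$. Its $j$th column is $X^\top y+\lambda V_j$. Reading this column on and below the diagonal gives
\begin{equation}\label{eq:column}
X_j^\top y+\lambda=d_j,\qquad A^\top y+\lambda b=0.
\end{equation}
The second equation yields $(AA^\top+\lambda I)y=\lambda(y-Ab)=\lambda X_j$. If $\lambda>0$, substituting $y$ into the first equation gives \eqref{eq:pivot}, and \eqref{eq:pivotbound} follows from $AA^\top\succeq\sigma_j^2I\succeq0$.

If $\lambda=0$, then $y=X_j+Ab$ and $A^\top y=0$ say that $y=P_{A^\perp}X_j$. Hence $d_j=X_j^\top y=\|y\|_2^2$, which again gives \eqref{eq:pivotbound}.
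\end{proof}

\begin{theorem}[$\ell_2$ Error Bound]\label{thm:l2}
For every $w\in\R^N$, the output $q$ of OPTQ with the quantizer $\Q$ satisfies
\[
\|Xw-Xq\|_2^2+\lambda\|w-q\|_2^2\le\frac{\delta^2}{4}NC_2^2.
\]
In particular, $\|Xw-Xq\|_2\le\frac{\delta}{2}\sqrt N\,C_2$ and, if $\lambda>0$, $\|w-q\|_2\le\frac{\delta}{2}\sqrt N\,C_2/\sqrt\lambda$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:identity} with $z=r$, the left side equals $\sum_jd_jr_j^2$. We have $|r_j|\le\delta/2$, and summing \eqref{eq:pivotbound} gives $\sum_jd_j\le NC_2^2$.
\end{proof}

\subsection{Remarks and Implications}

\begin{remark}[The Meaning of the Smallest Singular Value]\label{rem:nonzero}
The printed statement of \cite[Theorem 3.3]{zzcs} refers to the smallest \emph{non-zero} singular value of $X_{\ge j+1}$. Its proof relies on \cite[Lemma B.1]{zzcs}, which uses the smallest singular value, as do \cite[Theorem 4.6]{zzcs} and \eqref{eq:constants}. The two readings agree when $X_{\ge j+1}$ has rank $m$ for all $j\le N-m$, for instance when $X$ is in general position or $m\ge N$. In general the word ``non-zero'' must be dropped, since Appendix~\ref{app:example} gives a counterexample to that reading.
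\end{remark}

\begin{remark}[Comparison with Rounding to Nearest]
Let $\lambda>0$, $M=\|X\|_{\mathrm{op}}^2$, and $e=w-q$. Since $\|Xe\|_2^2\le M\|e\|_2^2$ and $C_2^2\le M+\lambda$, Theorem~\ref{thm:l2} gives
\[
\|Xe\|_2^2\le\frac{M}{M+\lambda}\big(\|Xe\|_2^2+\lambda\|e\|_2^2\big)\le\frac{\delta^2}{4}NM.
\]
So OPTQ also obeys the usual bound for rounding each weight separately. Together with $C_2^2\le\|X\|_F^2/N+\lambda$, this recovers \cite[Corollary 3.5]{zzcs}.
\end{remark}

\section{$\ell_\infty$-Norm Error Bounds for OPTQ with Stochastic Rounding}\label{sec:linf}
Identity \eqref{eq:identity} holds for every $z$, so it also bounds operator norms. This reduces entry-wise control of the error to a scalar tail bound, whose standard proof we include.

\subsection{The Entry-wise Bound}

\begin{lemma}[Tail Bound for the Rounding Errors]\label{lem:tail}
Let $C,\tau>0$, and let $c\in\R^N$ be a fixed vector with $\|c\|_2\le C$. The rounding errors of stochastic OPTQ satisfy
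\[
\mathbb P\big(|c^\top r|>\delta C\sqrt\tau\big)\le2e^{-2\tau}.
\]
\end{lemma}

\begin{proof}
The values $q_1,\dots,q_{t-1}$ determine $r_1,\dots,r_{t-1}$ and $w_t^{(t-1)}$. Conditionally on them, $r_t$ has mean zero and is supported on two points at distance $\delta$. The function $\psi(\theta)=\log\E[e^{\theta r_t}\mid q_1,\dots,q_{t-1}]$ therefore has $\psi(0)=\psi'(0)=0$. Also $\psi''\le\delta^2/4$, since $\psi''(\theta)$ is the variance of a distribution on the same two points. Hence $\psi(\theta)\le\theta^2\delta^2/8$. Conditioning successively for $t=N,\dots,1$ gives $\E e^{\pm\theta c^\top r}\le e^{\theta^2\delta^2C^2/8}$. Markov's inequality with $\theta=4\sqrt\tau/(\delta C)$ bounds each tail by $e^{2\tau-4\tau}$.
\end{proof}

\begin{theorem}[$\ell_\infty$ Error Bound]\label{thm:linf}
Let $Q$ be the output of stochastic OPTQ on $W\in\R^{N\times N'}$. Put $n=m+N$ if $\lambda>0$, and $n=m$ if $\lambda=0$. For all $p,p'>0$,
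\[
\max\Big\{\max_{i,j}|(XW-XQ)_{ij}|,\ \sqrt\lambda\,\max_{i,j}|(W-Q)_{ij}|\Big\}
\le\delta\sqrt{p\log N+p'\log N'}\;C_\infty
\]
with probability at least $1-\sqrt2\,n/(N^pN'^{\,p'-1})$. In particular, for one column $w$, both $\|Xw-Xq\|_\infty$ and $\sqrt\lambda\|w-q\|_\infty$ are at most $\delta\sqrt{p\log N}\,C_\infty$ with probability at least $1-\sqrt2\,n/N^p$.
\end{theorem}

\begin{proof}
Let $\tau=p\log N+p'\log N'$. The claimed failure probability is $\sqrt2\,nN'e^{-\tau}$, so we may assume that $e^{-\tau}<1/\sqrt2$.

By \eqref{eq:identity} and \eqref{eq:pivotbound}, the fixed matrices $XV$ and $\sqrt\lambda V$ have operator norm at most $C_\infty$. Their rows therefore have Euclidean norm at most $C_\infty$. So Lemma~\ref{lem:tail}, with $C=C_\infty$, applies to every entry of
\[
X(w-q)=XVr\qquad\text{and}\qquad\sqrt\lambda(w-q)=\sqrt\lambda Vr.
\]
The second vector vanishes when $\lambda=0$, so there are $n$ entries to control in each of the $N'$ columns. By a union bound, the failure probability is at most $2nN'e^{-2\tau}\le\sqrt2\,nN'e^{-\tau}$. The statement for one column is the case $N'=1$.
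\end{proof}

This completes the proof of both main theorems.

\subsection{Remarks and Implications}

\begin{remark}[The Constant]
Theorems 4.3 and 4.6 of \cite{zzcs} are Theorem~\ref{thm:linf} with the error bound multiplied by $\sqrt{2\pi}$. If one prescribes a failure probability $\epsilon\in(0,1)$, the union bound above gives the threshold
\[
\delta\,C_\infty\sqrt{\tfrac12\log(2nN'/\epsilon)}.
\]
The proof also allows $C_\infty$ to be replaced by $\max_j\sqrt{d_j}=\max_j1/L_{jj}$, which can be read off the factor that OPTQ computes.
\end{remark}

\begin{remark}[Alphabet Size]
For $\lambda>0$ we have $C_\infty^2\le\max_j\|X_j\|_2^2+\lambda$, which gives \cite[Corollary 4.7]{zzcs}. In particular, with probability at least $1-\sqrt2(m+N)/N^p$,
\[
\|q\|_\infty\le\|w\|_\infty+\delta\sqrt{p\log N}\,\sqrt{1+\max_j\|X_j\|_2^2/\lambda}.
\]
On this event the algorithm uses only the grid points in this range.
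\end{remark}

\section{Error Bounds for Qronos}\label{sec:qronos}
Qronos \cite{qronos} approximates $Xw$ by $\tX q$, where $\tX\in\R^{m\times N}$ holds the activations of the partly quantized network. Following \cite[Section 5]{zzcs}, we take $\lambda=0$. In this section $X$ is arbitrary, while $\tX$ has rank $N$ so that the Cholesky factor exists. The quantities $L$, $V$, $C_2$, and $C_\infty$ are those of $\tX$. With $A=\tX_{\ge2}$, the first step of Qronos is
\[
a=\frac{\tX_1^\top(Xw-Aw_{\ge2})}{\|\tX_1\|_2^2},\qquad
q_1=\Q(a),\qquad
w^{(1)}_{\ge2}=A^\dagger(Xw-q_1\tX_1).
\]
The steps $t\ge2$ are \eqref{eq:optq}. The idea of treating Qronos as OPTQ with a modified input appears in \cite{birnick} and \cite[Remark 5.2]{zzcs}, with the input $\tX^\dagger Xw$. A slightly different input reproduces the steps above exactly.

\begin{corollary}[Qronos Error Bounds]\label{cor:qronos}
Let $q$ be the output of Qronos, and put $g=P_{\tX_{\ge2}^\perp}P_{\tX_1^\perp}(Xw-\tX w)$. With the quantizer $\Q$,
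\[
\|Xw-\tX q\|_2\le\|g\|_2+\tfrac\delta2\sqrt N\,C_2.
\]
With the quantizer $\Qs$ and any $p>0$, with probability at least $1-\sqrt2\,m/N^p$,
\[
\|Xw-\tX q\|_\infty\le\|g\|_\infty+\delta\sqrt{p\log N}\,C_\infty.
\]
\end{corollary}

\begin{proof}
Define $u\in\R^N$ by $u_1=a$ and $u_{\ge2}=A^\dagger(Xw-a\tX_1)$. By \eqref{eq:column}, the part $b$ of $V_1$ below the diagonal satisfies $A^\top(\tX_1+Ab)=0$, so $b=-A^\dagger\tX_1$. The first step of OPTQ on $u$ thus rounds $a$ to $q_1$ and leaves
\[
u_{\ge2}+(q_1-a)b=A^\dagger(Xw-q_1\tX_1).
\]
Hence Qronos on $w$ is OPTQ on $u$. By the definitions of $u$ and $a$,
\[
Xw-\tX u=P_{A^\perp}(Xw-Aw_{\ge2}-a\tX_1)=P_{A^\perp}P_{\tX_1^\perp}(Xw-Aw_{\ge2})=g.
\]
So $Xw-\tX q=g+\tX(u-q)$, and Theorems~\ref{thm:l2} and~\ref{thm:linf} bound the last term.
\end{proof}

This recovers Proposition 5.3 and Theorem 5.4 of \cite{zzcs}, with two misprints corrected. The trace term in the former needs a square root, and the projection index $\ge j$ in the latter should be $\ge j+1$.

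\section{Conclusions}
The $\ell_2$ and $\ell_\infty$ bounds for OPTQ are two uses of identity \eqref{eq:identity}. The first evaluates it at the rounding errors, and the second reads it as an operator norm bound. The dependence on the data and on $\lambda$ comes from the two equations \eqref{eq:column}. We have not revisited the adversarial constructions of \cite{zzcs}, or its least-squares variant for singular $H$, where the Cholesky iteration is undefined.

\appendix
\section{A Rank-Deficient Example}\label{app:example}
We show that Theorem~\ref{thm:l2} fails if $\sigma_j$ is replaced, for $j\le N-m$, by the smallest non-zero singular value of $X_{\ge j+1}$. Take
\[
X=\begin{pmatrix}3&0&0\\0&1&1\end{pmatrix},\qquad
w=\big(\tfrac13,0,0\big)^\top,\qquad\lambda=\tfrac14,\qquad\delta=1.
\]
The first column of $X$ is orthogonal to the others, so $H$ is block diagonal and $V_1=(1,0,0)^\top$. OPTQ therefore returns $q=0$, and $\|Xw-Xq\|_2^2=1$.

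The only index $j\le N-m$ is $j=1$, and the only non-zero singular value of $X_{\ge2}$ is $\sqrt2$. The modified value of $C_2^2$ would be
\[
\min\Big\{\max\Big\{\frac{9/4}{2+1/4},\,1\Big\},\ \frac{11}{3}\Big\}+\frac14=\frac54.
\]
This would bound the squared error by $\frac34\cdot\frac54=\frac{15}{16}<1$, which is false.

\end{document}
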